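\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Val}{\mathcal{R}}

\title{Hedging in continuous time with volatility measured in hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

This article determines how far the volatility in Freund's regret bound for continuous-time hedging~\cite{F09} can be reduced by measuring it on a schedule chosen in hindsight. Freund considers $N$ instruments whose log prices are It\^o processes. He bounds the regret of NormalHedge~\cite{CFH09} to the top $\epsilon$-quantile by a constant times
\[
\sqrt{\ln(e/\epsilon)\int_0^t V^M(s)\,ds},
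\]
where $V^M$ is the largest instantaneous variance of an instrument.

This bound charges for every fluctuation, including those that are undone a moment later. A manager who rebalances once a day never sees such fluctuations. Her regret is governed by the sum of the squared daily price ranges, which can be far smaller. For example, take two instruments on $[0,1]$ with
\[
X^1_t=-X^2_t=mt+W^1_t+\tfrac1m\sin(m^2W^2_t),
\]
where $W^1,W^2$ are independent Brownian motions. The integrated volatility is of order $m^2$, but over $m^2$ equal periods the squared ranges have a bounded expected sum.

The best schedule depends on the prices and is known only afterwards. Suppose we are promised only that, at the end, \emph{some} division of time into $n$ periods will have squared ranges summing to at most one. If the periods were announced, exponential weights would guarantee regret $\sqrt{2\ln N}$ for every $n$. Our main result (Theorem~\ref{thm:main}) is that when they are not announced, the minimax regret for fixed $N\ge2$ and $n\to\infty$ is
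\[
(1+o(1))\,\kappa_N\,\frac{\sqrt{2\ln\ln n}}{\pi}.
\]
Here $\kappa_N$ is the constant of the classical experts game, with $\kappa_2=\sqrt{2/\pi}$ and $\kappa_N\sim\sqrt{2\ln N}$. So hindsight has an unbounded but very slowly growing price, and the price is asymptotically the same for every $N$.

The order $\sqrt{\ln\ln n}$ is attained without any promise (Theorem~\ref{thm:adaptive}). We give one strategy, whose only parameter is an arbitrarily small tick size $\delta$, with the following property. In hindsight we may delete any $n$ intervals from Freund's integral and pay for each one only its squared range plus $\delta^2$, multiplied by about $\ln\ln n$. The resulting bound holds, up to a universal constant, at all times and for all quantiles. Its order $\sqrt{\ln(1/\epsilon)\ln\ln n}$ is optimal whenever $\epsilon\le1/2$ and $n$ exceeds a constant times $\ln^2(1/\epsilon)$ (Theorem~\ref{thm:lower}).

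One might hope that the price disappears if only equally spaced schedules are allowed. We construct markets showing that it does not (Theorem~\ref{thm:regular}): no strategy stays within a constant factor of the bound for the best sampling frequency.

Work since~\cite{F09} has improved the constants~\cite{HLP24} and replaced $V^M$ by finer variances. Examples are Squint~\cite{KE15} and the recent curvature-weighted bounds~\cite{FHPQW26,L26}, which follow the second-order bounds of~\cite{CMS07}. All of these add up a variance round by round, so fluctuations that cancel over time are still charged. Qiao and Wu~\cite{QW26} group rounds into adversarial batches, but their batches are part of the protocol. We know of no earlier bound that is minimized over groupings the learner never sees.

The iterated logarithm comes from the rare intervals on which Brownian motion is unusually quiet. Taylor~\cite{T72} showed that $r^2\ln\ln(1/r)$ is the exact gauge for the smallest sum over partitions of Brownian ranges. Lemma~\ref{lem:bm} is a finite-$n$ form of one half of his result. The work in our upper bounds is to exploit the rarity of quiet intervals online, with arbitrary drift and no short sales.

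\section{Hedging with a schedule chosen in hindsight}

We use the model of~\cite{F09}. A \emph{market} consists of log prices with $X^i_0=0$ and
\[
dX^i_t=\hat a^i(t)\,dt+\sum_{j=1}^N\hat b^{i,j}(t)\,dW^j_t,\qquad i=1,\dots,N.
\]
The coefficients are adapted and It\^o integrable, and otherwise arbitrary. Put $\Sigma=\hat b\hat b^{\top}$ and $V^M=\max_i\Sigma_{ii}$.

A \emph{strategy} chooses an adapted probability vector $P_t$, and its gain is $G_t=\int_0^tP_s\cdot dX_s$. All our results concern this linear gain, which omits the nonnegative It\^o correction in the logarithm of actual wealth. The strategies we construct use only past prices and their quadratic covariation. The lower bounds hold even for strategies that know the law of the market.

For $\epsilon\in\{1/N,2/N,\dots,1\}$, the regret $R^\epsilon_t$ is the $\epsilon N$-th largest of the $X^i_t$, minus $G_t$. We write $R_t=\max_iX^i_t-G_t$.

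The \emph{range} of the market on a time interval $I$ is
\[
r(I)=\max_i\max_{s,u\in I}|X^i_s-X^i_u|.
\]
The volatility on the best schedule with $n$ periods is
\[
H_n(X;t)=\min_{0=t_0\le\dots\le t_n=t}\ \sum_{j=1}^n r([t_{j-1},t_j])^2 .
\]
This is adapted, continuous and nondecreasing in $t$. Let $\Val(N,n)$ be the infimum of the numbers $R$ for which one strategy guarantees $R_1\le R$ almost surely in every market with $H_n(X;1)\le1$ almost surely. Other budgets reduce to this one by scaling.

Ranges cannot usefully be replaced by net changes. If $X^1=-X^2=B$ is a Brownian motion, every strategy has expected regret $\E|B_1|$. Yet cutting at the first passage times of $jB_1/n$, for $0<j<n$, gives squared net changes that sum to $B_1^2/n$.

Finally, with $B$ a one-dimensional Brownian motion, define
\[
\Lambda_n=\frac{2}{\pi^2}\ln\ln n,\qquad
U(x,s)=\sup_v\ \E\max_i\Big(x_i+\int_0^sv^i_t\,dB_t\Big),\qquad
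\kappa_N=U(0,1).
\]
The supremum is over predictable $v$ with values in $[-1,1]^N$. For $N=2$, half the difference of the two integrals is a martingale with volatility at most one, which gives $\kappa_2=\E|B_1|=\sqrt{2/\pi}$. In general the integrals are subgaussian, and orthonormal $\pm1$-valued functions $v^i$ make them independent normals, so $\kappa_N\sim\sqrt{2\ln N}$. Up to scaling, the Bellman equation of $U$ is the equation that Drenska and Kohn~\cite{DK20} obtain as the limit of the discrete experts game. Our proofs do not use this connection.

\section{Lower bounds}

In a market without drift every strategy has $\E G_1=0$. We therefore look for martingales that travel far and look quiet in hindsight.

Let $D\ge2$ be a power of two and let $b=D^4$. Form a tree of depth $D$ with root $[0,1]$ by splitting each node into $b$ equal intervals. For a standard Brownian motion $B$, let $C_D$ be the smallest sum of squared ranges over partitions of $[0,1]$ into nodes.

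\begin{lemma}\label{lem:bm}
As $D\to\infty$,
\[
C_D\le\frac{\pi^2/2+o(1)}{\ln D}+Z_D,
\]
where the $o(1)$ is deterministic, $Z_D\ge0$ and $\E Z_D=O(1/D)$. Consequently, for every $\gamma>0$, the probability that $H_n(B;1)\le(1+\gamma)/\Lambda_n$ tends to one.
\end{lemma}

\begin{proof}
Define $x>0$ by $e^{-\pi^2/(2x^2)}=2\ln D/D$. Call a node $I$ \emph{quiet} if $r(I)\le(x+D^{-1/2})\sqrt{|I|}$. Use the partition consisting of the maximal quiet nodes and the leaves they do not cover. The quiet nodes contribute at most $(x+D^{-1/2})^2=(\pi^2/2+o(1))/\ln D$. Let $Z_D$ be the contribution of the uncovered leaves.

Fix a leaf, with ancestors $I_0\supset\dots\supset I_D$. For $j<D$, concatenate the increments of $B$ on $I_j\setminus I_{j+1}$. This gives independent Brownian motions of durations less than $|I_j|$. Their ranges $r'_j$ satisfy
\[
r(I_j)\le r'_j+r(I_{j+1}).
\]
Stopping the martingale $e^{\pi^2t/(2x^2)}\cos(\pi B_t/x)$ when $|B|$ reaches $x/2$ shows that
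\[
\Pr\Big(\sup_{t\le1}|B_t|<x/2\Big)\ge e^{-\pi^2/(2x^2)} .
\]
So the probability that $r'_j>x\sqrt{|I_j|}$ for every $j<D$ is at most $(1-2\ln D/D)^D\le D^{-2}$. By Markov's inequality, the probability that $r(I_{j+1})^2>|I_j|/D$ for some $j<D$ is $O(D^2/b)=O(D^{-2})$. If neither event occurs, some ancestor is quiet.

The leaf is thus uncovered with probability $O(D^{-2})$. By Cauchy--Schwarz its expected contribution is $O(|I_D|/D)$, and summing over the leaves bounds $\E Z_D$.

For the last claim take the largest power of two $D$ with $D^{4D}\le n$. Then $H_n(B;1)\le C_D$ and $\ln D\sim\ln\ln n$.
\end{proof}

\begin{theorem}\label{thm:lower}
{\rm(a)} For fixed $N\ge2$, $\Val(N,n)\ge(1-o(1))\kappa_N\sqrt{\Lambda_n}$.

{\rm(b)} There is a universal $n_0$ with the following property. Let $\epsilon\le1/2$, $d=\lfloor\log_2(1/\epsilon)\rfloor$ and $n\ge n_0d$. Then there is a market with $H_n(X;1)\le1$ in which every strategy has
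\[
\E R^\epsilon_1\ge\tfrac13\sqrt{d\,\ln\ln\lfloor n/d\rfloor}.
\]
\end{theorem}

\begin{proof}
(a) Fix $\gamma\in(0,1)$. Step processes are dense in $L^2$, so some control $v$ that is constant on each of $m$ equal intervals comes within $\gamma$ of $\kappa_N$. Put
\[
Y_t=\sqrt{(1-\gamma)\Lambda_n}\int_0^tv\,dB .
\]
Apply Lemma~\ref{lem:bm} on each of the $m$ intervals, with $\lfloor n/m\rfloor$ periods. Since $\|v\|_\infty\le1$ and $m$ is fixed, $H_n(Y;1)\le1-\gamma^2$ with probability tending to one.

Let $X$ be $Y$ stopped at the first time $\tau$ at which $H_n(Y;\tau)=1$. Then $H_n(X;1)\le1$ always, and
\[
\E(X^i_1-Y^i_1)^2\le\Lambda_n\Pr(\tau<1)=o(\Lambda_n).
\]
Every strategy therefore has $\E R_1\ge(\kappa_N-\gamma-o(1))\sqrt{(1-\gamma)\Lambda_n}$. Let $\gamma\to0$.

(b) We have $\sqrt{2/\pi}\cdot\sqrt2/\pi>1/3$. So for $n'\ge n_0$, the construction above with $v=1$ gives a scalar martingale $Z$ with $H_{n'}(Z;1)\le1$ and $\E|Z_1|\ge\frac13\sqrt{\ln\ln n'}$.

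Take $n'=\lfloor n/d\rfloor$ and run independent copies $Z^1,\dots,Z^d$ one after another, each compressed into time $1/d$. Give each instrument a sign pattern $\sigma\in\{\pm1\}^d$, using every pattern at least $\epsilon N$ times, and let its log price be $d^{-1/2}\sum_j\sigma_jZ^j$. Then $H_n(X;1)\le1$, and at least $\epsilon N$ instruments finish at $d^{-1/2}\sum_j|Z^j_1|$.
\end{proof}

We next consider equally spaced schedules. A \emph{cell of level $k$} is an interval $[(j-1)2^{-k},j2^{-k}]\subset[0,1]$. Let $S_k$ be the sum of the squared ranges over the cells of level $k$.

\begin{theorem}\label{thm:regular}
For every $\gamma>0$ there are an integer $K$ and a market with two instruments in which every strategy has $\E R_1=\sqrt{2/\pi}$, although $\E\min_{k\le K}S_k\le\gamma$. In particular, no strategy guarantees $R_1\le C\inf_k\sqrt{S_k}$ with a constant $C$.
\end{theorem}

\begin{proof}
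The price $X^1=-X^2$ replays a Brownian motion on the tree of Lemma~\ref{lem:bm}, one leaf at a time. Each leaf is assigned a cell $J$, chosen using only the earlier leaves. On $J$ we set $dX^1=(b^{-D}/|J|)^{1/2}dW^1$, and between the assigned cells the price is constant. The pieces, rescaled in time and joined, form a standard Brownian motion $B$. Hence $\E R_1=\E|B_1|$.

Put $C(I)=r(I)^2$ for a leaf, where ranges of nodes refer to $B$. For any other node let $C(I)$ be the smaller of $r(I)^2$ and the sum of $C$ over its children. At the root this equals $C_D$.

We claim that for all integers $h,l\ge0$ there is $K(h,l)\ge l$ with the following property. A node $I$ of height $h$ can be replayed inside any cell $J$, of level $\alpha$, so that afterwards there is a run of levels
\[
[\alpha',\alpha'+l]\subset[\alpha,\alpha+K(h,l)]
\]
at each of which the squared ranges of the cells in $J$ sum to $C(I)$.

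For $h=0$, use the first cell of level $\alpha+l$ in $J$ and take $K(0,l)=l$.

For height $h+1$, set $l_b=l$ and $l_{j-1}=K(h,l_j)$. Split the first cell of level $\alpha+l$ in $J$ into cells $J_1,\dots,J_b$ of level $\alpha_0=\alpha+l+\log_2b$. Replay the $j$th child, with parameter $l_j$, in the first cell of level $\alpha_{j-1}$ of $J_j$. This returns a run
\[
[\alpha_j,\alpha_j+l_j]\subset[\alpha_{j-1},\alpha_{j-1}+l_{j-1}].
\]
The last run lies in all the earlier ones, so at its levels the total is the sum of $C$ over the children. At the levels in $[\alpha,\alpha+l]$ one cell contains all the motion, so the total is $r(I)^2$. Return the better of these two runs. This proves the claim with $K(h+1,l)=l+\log_2b+l_0$.

Apply the claim to the root with $\alpha=l=0$. Some $k\le K(D,0)$ has $S_k=C_D$, and $\E C_D\to0$ by Lemma~\ref{lem:bm}.
\end{proof}

\section{NormalHedge with pauses}

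Our adaptive strategy is the average portfolio of a randomized trader. The trader follows a smooth version of NormalHedge, but tends to stop rebalancing when prices have used up much volatility without going anywhere. Fix a tick size $\delta>0$.

We first define a clock $A_t$ with $A_0=0$. Time is divided into \emph{epochs} $m=0,1,\dots$, and epoch $m$ lasts until $A$ has grown by $4^m\delta^2$. In epoch $m$ we use the scales and weights
\[
\rho_k=2^{m-k}\delta,\qquad p_k=\frac1{(k+1)(k+2)},\qquad k=0,\dots,m.
\]
For each $k$ the epoch is divided into consecutive \emph{$k$-phases}. A $k$-phase ends when its range reaches $\rho_k$, or when the epoch ends. If the current $k$-phase began at time $s$, put
\[
w_k(t)=p_k\Big(e^{(A_t-A_s)/\rho_k^2}-1\Big),\qquad
a_t=1-\sum_kw_k(t),\qquad dA_t=a_tV^M(t)\,dt .
\]
This update is borrowed from the weighted paging algorithm of Bansal, Buchbinder and Naor~\cite{BBN12}. Between ends of phases it is a scalar differential equation, and
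\begin{equation}\label{eq:forward}
\dot w_k=a\mu_k,\qquad\dot a=-a\sum_k\mu_k,\qquad\text{where }\mu_k=\frac{(w_k+p_k)V^M}{\rho_k^2}.
\end{equation}
The end of a $k$-phase resets $w_k$ to zero and can only increase $a$. Hence $0<a\le1$ at all times. A bounded time interval contains finitely many epochs because $A_t\le\int_0^tV^M$, and finitely many phases because prices are continuous.

Next we define the potential. With $\Phi$ the standard normal distribution function, let
\[
f(z)=e^{z^2/2}\Phi(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{uz-u^2/2}\,du,\qquad
\phi(x,c)=\sqrt c\,\big(f(x/\sqrt c)-2\big).
\]
The factor $\sqrt c$ follows~\cite{HLP24}. The function $f$ is smooth and convex, and increases from $0$ to $\infty$. So the equation $\sum_i\phi(x_i-\Gamma,c)=0$ defines a smooth function $\Gamma(x,c)$.

The trader keeps a variable $c_t$ with $c_0=\delta^2$. Write $z_i=X^i_t-\Gamma(X_t,c_t)$. The trader starts active and behaves as follows.
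\begin{itemize}
\item While active, it holds $P^i\propto\phi_x(z_i,c)$ and lets $dc=8V^Mdt$. For each $k$, it begins a \emph{$k$-pause} at random with intensity $\mu_k$.
\item To begin a $k$-pause it sets $h=2\rho_k$ and $c'=c+\pi h^2$, chooses
\[
P^i\propto\phi(z_i+h,c')-\phi(z_i-h,c'),
\]
and then replaces $c$ by $c'$. It keeps $P$ and $c$ fixed until the current $k$-phase ends, and then becomes active.
\end{itemize}
The finite-difference weights are those of drifting games~\cite{LS14}. The random choices are made with a seed $\omega$ independent of the market. Our strategy holds $P_t=\E_\omega P^\omega_t$, so it is not itself random.

\section{Analysis}

\begin{lemma}\label{lem:trader}
For each seed, with probability one, the trader's regret to the top $\epsilon$-quantile is at most $\sqrt{2c_t\ln(4/\epsilon)}$ for all $t$ and $\epsilon$.
\end{lemma}

\begin{proof}
We have $f'=zf+(2\pi)^{-1/2}$ and $f''=f+zf'$. Hence, at $z=x/\sqrt c$,
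\begin{equation}\label{eq:heat}
\phi_{xx}+4\phi_c=\frac{3f(z)-zf'(z)-4}{\sqrt c}\le0 .
\end{equation}
Indeed, for $z\le0$ convexity and monotonicity give $3f-zf'\le3f(0)=3/2$. For $z\ge0$ we have $3f-zf'\le(3-z^2)_+e^{z^2/2}\le2\sqrt e<4$.

We show that the trader's gain never falls below $\Gamma(X_t,c_t)$. This holds at time zero, since $f(0)<2$ implies $\Gamma(0,\delta^2)<0$.

While the trader is active, $P=\nabla_x\Gamma$. Let $V^i=\|\hat b^i-\sum_jP^j\hat b^j\|_2^2$, where $\hat b^i$ is the $i$th row of $\hat b$. Then $V^i\le4V^M$.\footnote{Lemma~1 of~\cite{F09} states this with the factor $2$. The factor $4$ is attained when $\hat b^1=-\hat b^2$ and $P=(1,0)$.} Implicit differentiation, It\^o's formula and~\eqref{eq:heat} give
\[
d\Gamma=P\cdot dX+\frac{\sum_i\big(\frac12V^i\phi_{xx}(z_i,c)+8V^M\phi_c(z_i,c)\big)}{\sum_i\phi_x(z_i,c)}\,dt\le P\cdot dX .
\]

Now consider a $k$-pause that begins at time $s$, with $z_i$ and $c$ taken just before the update. For $t$ in the pause let $y_i=X^i_t-X^i_s-P\cdot(X_t-X_s)$. Then $|y_i|\le h$ and $\sum_iP^iy_i=0$. Bounding $\phi$ by its chord on $[z_i-h,z_i+h]$ gives
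\[
\sum_i\phi(z_i+y_i,c')\le\sum_i\frac{\phi(z_i+h,c')+\phi(z_i-h,c')}2 .
\]
Let $B$ be an auxiliary Brownian motion and $T=\pi h^2/2$, so that $\E|B_T|=h$ and $c'=c+2T$. By Jensen's inequality given the sign of $B_T$, the $i$th term on the right is at most $\E\phi(z_i+B_T,c+2T)$. By~\eqref{eq:heat}, $\phi(z_i+B_u,c+2u)$ is a local supermartingale, and it is bounded below on $[0,T]$. So the term is at most $\phi(z_i,c)$ and the sum is at most zero. This means that
\[
\Gamma(X_t,c')\le\Gamma(X_s,c)+P\cdot(X_t-X_s),
\]
as required.

Finally, $\sum_if(z_i/\sqrt c)=2N$. If $\epsilon N$ of the $z_i$ are at least $z\ge0$, then $\frac12\epsilon Ne^{z^2/2c}\le2N$, so $z\le\sqrt{2c\ln(4/\epsilon)}$.
\end{proof}

\begin{lemma}\label{lem:average}
With probability one, for all $t$ and $\epsilon$, the averaged strategy has
\[
R^\epsilon_t\le\sqrt{2(\delta^2+34A_t)\ln(4/\epsilon)} .
\]
\end{lemma}

\begin{proof}
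Given the prices, the probabilities of being active and of being in a $k$-pause satisfy the linear equations~\eqref{eq:forward}, with the same initial values and resets. They therefore equal $a$ and $w_k$. A $k$-pause adds $4\pi\rho_k^2$ to $c$, so
\[
\E_\omega c_t=\delta^2+8A_t+4\pi\int_0^t\sum_k(w_k+p_k)\,dA\le\delta^2+(8+8\pi)A_t .
\]
The stochastic Fubini theorem~\cite[Chapter~IV]{P05} lets us exchange $\E_\omega$ with the integral of a bounded, jointly measurable predictable process. Thus $G_t=\E_\omega G^\omega_t$. Lemma~\ref{lem:trader} and Jensen's inequality give the claim for rational $t$, and continuity gives it for all $t$.
\end{proof}

\begin{theorem}\label{thm:adaptive}
Let $\ell(n)=\ln(5+\log_2n)$. There is a universal constant $C$ such that, for every $\delta>0$ and every market, NormalHedge with pauses satisfies the following with probability one. For all $t$, all $\epsilon$, all $n\ge1$ and all closed intervals $I_1,\dots,I_n\subset[0,t]$,
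\[
R^\epsilon_t\le C\sqrt{S\ln(4/\epsilon)},\qquad
S=\int_{[0,t]\setminus\bigcup_jI_j}V^M(s)\,ds+\ell(n)\sum_{j=1}^n\big(r(I_j)^2+\delta^2\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:average} and $S\ge\delta^2$, it suffices to show $A_t=O(S)$. This is clear in epoch $0$. Otherwise let $m$ be the last completed epoch and $L=2^m\delta$, so that $A_t\le\frac{16}3L^2$. We may assume $r(I_j)<L$ for all $j$, since otherwise $L^2\le S$.

We work within epoch $m$. Because $w_k<1$, the clock gains at most
\[
\rho_k^2\ln(1+1/p_k)\le2\rho_k^2\ln(k+2)
\]
in a $k$-phase. An interval of range less than $\rho_k$ overlaps at most two $k$-phases, so on it the clock gains at most $4\rho_k^2\ln(k+2)$.

Put $k^*=\lceil\log_2n\rceil+2$. Let $k_j$ be the largest $k\le\min(m,k^*)$ with $\rho_k>r(I_j)$. Then
\[
\rho_{k_j}^2\le4r(I_j)^2+\delta^2+4^{-k^*}L^2 .
\]
Outside the intervals, $dA\le V^Mdt$. The clock gains $L^2$ in the epoch, and $\ln(k^*+2)\le\ell(n)$, so
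\[
L^2\le16S+4n\,4^{-k^*}\ln(k^*+2)\,L^2\le16S+\tfrac12L^2 .
\]
The last step uses $4n\le2^{k^*}$ and $k^*\ge2$. Hence $L^2\le32S$.
\end{proof}

Taking $I_1$ to be a single point recovers Freund's bound, up to the constant and $\delta$. Taking $\delta=n^{-1/2}$ and the best schedule matches Theorem~\ref{thm:lower}(b) up to a universal factor when $n\ge\max(n_0d,d^2)$.

\section{The exact constant}

To match Theorem~\ref{thm:lower}(a) we replace the pauses by small side bets that pay when prices stay confined. We first need a smooth version of $U$ whose derivatives change slowly in relative terms.

\begin{lemma}\label{lem:smooth}
For every $N$ and $\gamma>0$ there are a smooth function $F$ on $\mathbb R^N\times\mathbb R$ and a constant $K$ with the following properties. Gradients and Hessians are taken in $x$.
\begin{itemize}
\item[\rm(i)] $\nabla F$ is a probability vector, $\partial_sF>0$, and $0\le v^\top\nabla^2F\,v\le2\|v\|_\infty^2\,\partial_sF$ for all $v$.
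\item[\rm(ii)] For $s\ge0$, $F(x,s)\ge\max_ix_i-\gamma$ and $F(0,s)\le\kappa_N\sqrt s+\gamma$.
\item[\rm(iii)] If $\zeta$ is any of $\partial_iF$, $\partial_sF$ and $v^\top\nabla^2F\,v$, then $\zeta(x',s')\le e^{K(\|x-x'\|_\infty+|s-s'|)}\zeta(x,s)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $U$ is convex and nondecreasing in $x$, and adding a constant to every $x_i$ adds that constant to $U$. In particular it is Lipschitz in $x$. Also
\[
\max_ix_i\le U(x,s)\le\max_ix_i+\kappa_N\sqrt s .
\]
Using a constant $v\in[-1,1]^N$ for time $h$ and a nearly optimal control afterwards gives
\begin{equation}\label{eq:dp}
U(x,s+h)\ge\E\,U(x+vB_h,s).
\end{equation}
With $v=0$ this shows that $U$ is nondecreasing in $s$.

Let $\xi_0,\xi_1,\dots,\xi_N$ be independent standard logistic variables and $\xi=(\xi_1,\dots,\xi_N)$. The logistic density is smooth and its logarithm is $1$-Lipschitz. For small $\sigma>0$ and $s\ge0$ put $U_1(x,s)=\E U(x+\sigma\xi,s)$. Then $|\partial_j\partial_iU_1|\le\partial_iU_1/\sigma$, so $v^\top\nabla^2U_1v\le N/\sigma$ for $v\in[-1,1]^N$.

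For $s<0$ put $U_1(x,s)=U_1(x,0)+Ns/\sigma$. Then $U_1$ satisfies~\eqref{eq:dp} for all real $s$. This follows by averaging when $s\ge0$, by Taylor's theorem when $s+h\le0$, and by composing these two cases otherwise. Now define
\[
F(x,s)=\E\,U_1(x+\sigma\xi,\ s+\sigma^2\xi_0).
\]
This function is smooth. It inherits convexity, monotonicity, the translation property and~\eqref{eq:dp}. Letting $h\to0$ in~\eqref{eq:dp} gives the upper bound in (i), and $\partial_sF>0$ because $\partial_sU_1>0$ for $s<0$. The two errors in (ii) are $O(\sigma)$ for fixed $N$, so (ii) holds for small $\sigma$.

Each $\zeta$ in (iii) is the convolution of a nonnegative measure, the corresponding distributional derivative of $U_1$, with a density whose logarithm is Lipschitz. This gives (iii).
\end{proof}

We can now determine the minimax regret.

\begin{theorem}\label{thm:main}
For every fixed $N\ge2$, as $n\to\infty$,
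\[
\Val(N,n)=(1+o(1))\,\kappa_N\,\frac{\sqrt{2\ln\ln n}}\pi .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound fix $\gamma\in(0,1/2]$ and take $F$ and $K$ from Lemma~\ref{lem:smooth}. Implied constants may depend on $N$ and $\gamma$. Multiply all log prices by $\eta=\Lambda_n^{-1/2}$, so that the promise becomes $H_n(X;1)\le\eta^2$. It suffices to guarantee, for large $n$,
\begin{equation}\label{eq:goal}
R_1\le(1+3\gamma)^4\kappa_N+2\gamma .
\end{equation}

\emph{Visits.} Let $\rho_k=\eta(1+\gamma)^{1-k}$ for $k=1,\dots,m$, where $m=O(\ln n)$ is the first index with $\rho_m\le\eta/n$. Consider each pair $(k,y)$ with $y\in\gamma\rho_k\mathbb Z^N$. A \emph{visit} to $(k,y)$ begins when none is in progress and $\|X_t-y\|_\infty\le(1+\gamma)\rho_k/2$. It ends when $\|X_t-y\|_\infty=(1+2\gamma)\rho_k/2$.

There are finitely many visits in $[0,1]$, and at most $J=(1+2/\gamma)^N$ of each scale are in progress at once. If $r(I)\le\rho_k$, then $X(I)$ lies in a cube of side $\rho_k$ whose center is within $\gamma\rho_k/2$ of a lattice point. So $I$ lies within a single visit of scale $k$.

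Define
\[
\nu_k=\frac{\pi}{(1+3\gamma)\rho_k},\qquad
\lambda_k=\frac{\nu_k^2}{2(1+\gamma)^2},\qquad
\psi_0=\cos\Big(\frac\pi2\cdot\frac{1+2\gamma}{1+3\gamma}\Big)>0 .
\]
Let $p_k=pk^{-1-\gamma}$, with $p$ chosen so that $4J\sum_{k\ge1}p_k=\gamma\psi_0$. Put $\theta_k=\lambda_k^{-1}\ln(1+1/p_k)$, and note that $\max_k\theta_k=O(\eta^2)$.

\emph{The clock.} Starting from $A_0=0$, put
\[
s_t=(1+3\gamma)^8-(1+\gamma)A_t,\qquad
q_t=\tfrac12\tr(\nabla^2F\,\Sigma),\qquad g_t=\partial_sF,\qquad
dA_t=a_t\frac{q_t}{g_t}\,dt,
\]
with $F$ evaluated at $(X_t,s_t)$. A visit of scale $k$ is \emph{overdue} once $A$ has gained $\theta_k$ during it. We set $a_t=0$ if some visit in progress is overdue, and $a_t=1$ otherwise. Between the finitely many switches this is a differential equation that is smooth in $A$, and $q/g\le\tr\Sigma$ by (i). So $A$ is well defined and adapted, and it gains at most $\theta_k$ in any visit of scale $k$.

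For large $n$ we have $\ln(1+1/p_m)\le(1+2\gamma)\ln\ln n$, and hence $\theta_k\le(1+3\gamma)^5\Lambda_n\rho_k^2$. For each period $I_j$ of the best schedule, let $k_j\le m$ be the largest index with $\rho_{k_j}\ge r(I_j)$. Then $\rho_{k_j}\le\max\{(1+\gamma)r(I_j),\eta/n\}$, so
\[
A_1\le\sum_j\theta_{k_j}\le(1+3\gamma)^5\Big((1+\gamma)^2+\frac1n\Big)\le(1+3\gamma)^7 .
\]
Thus $s_1\ge0$. By (ii), \eqref{eq:goal} will follow once we construct a portfolio with
\begin{equation}\label{eq:hedge}
G_1\ge F(X_1,s_1)-F(0,s_0).
\end{equation}

\emph{The main position.} We hold $\nabla F(X_t,s_t)$. By It\^o's formula it earns
\begin{equation}\label{eq:mainpos}
\nabla F\cdot dX=dF+\big(\gamma a-(1-a)\big)q\,dt .
\end{equation}
This leaves a surplus while the clock runs and a deficit while it is stopped. The side bets will use the surplus to cover the deficit.

\emph{The side bets.} Fix a visit to $(k,y)$. During it $X$ moves by at most $2\eta$ and $s$ by $O(\eta^2)$. So for large $n$ each quantity in (iii) changes by a factor of at most $1+\gamma$.

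Let $g^\circ$ and $Q$ be the values of $g$ and $\nabla^2F/(2g)$ at the start of the visit. Write $|z|_Q=(z^\top Qz)^{1/2}$, which is at most $\|z\|_\infty$ by (i). The function
\[
\psi(x)=\cos(\nu_k|x-y|_Q)
\]
is smooth, and $\psi_0\le\psi(X_t)\le1$ throughout the visit.

In Euclidean space the Hessian of $\cos(\nu|u|)$ has eigenvalues $-\nu^2\cos(\nu|u|)$ and $-\nu\sin(\nu|u|)/|u|$. For $\nu|u|<\pi/2$ the second is at most the first. Composing with $Q^{1/2}$ gives $\nabla^2\psi\preceq-\nu_k^2\psi\,Q$. Since $\tr(Q\Sigma)\ge(1+\gamma)^{-2}q/g$, It\^o's formula yields
\[
\nabla\psi\cdot dX\ge d\psi+\lambda_k\psi\,\frac qg\,dt .
\]

Let $u_t$ be the gain of $A$ since the visit began, and put
\[
\beta_t=p_k(e^{\lambda_ku_t}-1),\qquad w=\frac{2g^\circ}{\psi_0\lambda_k}.
\]
Then $0\le\beta\le1$, with $\beta=1$ when the visit is overdue, and $d\beta=\lambda_k(\beta+p_k)\,dA$. During the visit we add $w\beta\nabla\psi(X_t)$ to the portfolio. The factor $w\lambda_k\psi/g$ lies between $1$ and $4/\psi_0$, so this position earns
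\begin{align}
w\beta\nabla\psi\cdot dX
&\ge w\,d(\beta\psi)+\frac{w\lambda_k\psi}{g}\big((1-a)\beta-ap_k\big)q\,dt\nonumber\\
&\ge w\,d(\beta\psi)+\Big((1-a)\beta-\frac{4ap_k}{\psi_0}\Big)q\,dt.\label{eq:side}
\end{align}

Add~\eqref{eq:side}, summed over the visits in progress, to~\eqref{eq:mainpos}. When $a=1$, the $dt$ terms have a nonnegative sum by the choice of $p$. When $a=0$, they have a nonnegative sum because some visit has $\beta=1$. For each visit, $\beta\psi$ starts at zero and stays nonnegative. Integrating gives~\eqref{eq:hedge}.

\emph{The portfolio is a probability vector.} Each side position is a multiple of $Q(X_t-y)$. Its coordinates sum to zero, because those of $\nabla F$ always sum to one. Applying (iii) to $\partial_iF$ gives $|(\nabla^2F\,z)_i|\le K\|z\|_\infty\,\partial_iF$. As $\|X_t-y\|_\infty\le\rho_k$ during the visit,
\[
|w\beta\,\partial_i\psi(X_t)|\le w\nu_k^2\,|(Q(X_t-y))_i|
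\le\frac{2(1+\gamma)^3K\rho_k}{\psi_0}\,\partial_iF(X_t,s_t).
\]
Summed over the visits in progress, this is $O(\eta)\,\partial_iF(X_t,s_t)$. For large $n$ every coordinate of the total portfolio is therefore nonnegative, which completes the proof.
\end{proof}

The $o(1)$ in Theorem~\ref{thm:main} is not claimed to be uniform in $N$. For equally spaced schedules, Theorem~\ref{thm:regular} shows that the price is unbounded, and we leave open its exact growth with the number of frequencies.

\end{document}
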